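# Polynomial-Time Tomography of Tensor-Train States from Single-Qubit Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum state in the tensor train (TT) format has few parameters, and cross approximation recovers them from few local expectation values. Those values carry statistical errors. To our knowledge, every previous polynomial-time guarantee against such errors needs either entangling measurements or assumptions beyond low TT rank. We remove both requirements. For each fixed $r$, every $N$-qubit matrix product state of bond dimension $r$ can be reconstructed to trace-norm error $\epsilon$, with time and copies polynomial in $N$ and $1/\epsilon$, using single-qubit measurements with classical feed-forward. The same holds for matrix product density operators of bounded bond dimension and matrix rank. No injectivity, decay of correlations, or bound on a condition number is assumed. Feed-forward is necessary: without it, exponentially many copies are needed already for $r=3$. We also show that single-qubit measurements retain an inverse-polynomial fraction of the distance between any two states of bounded matrix rank, whether or not they are in the TT format.

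## 1 Introduction

The tensor train (TT) decomposition [1], known in physics as the matrix product state (MPS) or matrix product operator (MPO), describes an $N$-qubit state of bounded TT rank with $O(N)$ parameters. Cross approximation [2] computes the decomposition from a comparable number of entries. In the Pauli basis, each entry of a density operator can be estimated by measuring the qubits separately, which makes cross approximation attractive for tomography [3].

Qin et al. [4] bounded the Frobenius error of TT cross approximation with noisy entries. They asked whether such bounds prevent the statistical errors of quantum measurements from proliferating. Their bounds involve conditioning parameters that may be exponentially large in $N$, and the protocol of [3] has no polynomial guarantee on the number of copies.

Other approaches need stronger measurements or simpler states. Every MPS can be learned efficiently if entangling circuits are applied before measuring [5, 6]. Global random measurements give polynomial copy bounds for MPOs in Frobenius norm [7]. Single-qubit measurements suffice when short marginals determine the state stably [5, 8], and for sparse states [9]. Jameson et al. [10] asked about general MPS under local measurements, and found that a fixed informationally complete measurement already fails for GHZ states. Gupta, He and O'Donnell [11] showed that adaptive single-qubit measurements can certify any pure state, given its description in advance. This leaves the following question.

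> **Question:** Can every state of bounded TT rank be reconstructed in polynomial time by measuring one qubit at a time?

We prove that it can, provided each measurement may depend on earlier outcomes from the same copy (Theorem 4). Without this feed-forward it cannot (Theorem 1). In particular, no choice of interpolation sets makes cross approximation of Pauli entries efficient for all TT states.

The proof has two parts. First, we show how to measure any state lying near a subspace built from a known train. This amplifies errors by a factor polynomial in $N$, so repeating it from one qubit to the next would amplify them exponentially. Second, we show that a gap in the singular values of an unfolding makes errors contract. Cuts without a gap are treated at a finer scale, and at most $r$ scales are needed.

Section 2 treats the simpler problem of distinguishing two states. Section 3 gives the reconstruction procedure and its guarantees, and Section 4 concludes. The longer proofs are in the appendices.

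**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral (or Euclidean), Frobenius and trace norms. The adjoint is $A^*$ and the pseudoinverse is $A^\dagger$. The orthogonal projector onto $\mathcal S$ is $P_{\mathcal S}$, and $\bar P=\mathrm{Id}-P$. Operators on some of the qubits are extended by the identity. An operator $A$ is *on* $\mathcal S$ if $A=P_{\mathcal S}AP_{\mathcal S}$. The marginal of $\rho$ on an interval $J$ is $\rho_J$. We assume $N,r\ge2$. Running times refer to exact arithmetic, with eigendecompositions at polynomial cost.

## 2 Single-Qubit Measurements for Two States

A *product measurement* applies one POVM to each qubit, all chosen before the copy is touched. A measurement with *feed-forward* chooses the next qubit and its basis using the earlier outcomes and private randomness.

For fixed randomness, a feed-forward measurement of a set $B$ of qubits is a decision *tree*. Its leaves form an orthonormal basis $\{|x\rangle\}$ of product vectors. For an operator $A$, let $A_{xy}=\langle x|A|y\rangle$, an operator on the qubits outside $B$. Always $\sum_x\|A_{xx}\|_1\le\|A\|_1$. If all qubits are measured and $A=\rho-\rho'$, then $\sum_x|A_{xx}|$ is twice the total variation distance between the outcome distributions.

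Measuring all $n$ qubits of a system in uniformly random Pauli bases gives
$$\mathbb E\sum_x|A_{xx}|\ge12^{-n}\|A\|_1. \tag{1}$$
Indeed, some Pauli string $Z$ has $|\operatorname{tr}ZA|\ge4^{-n}\|A\|_1$, and it is diagonal in the chosen basis with probability at least $3^{-n}$. We use (1) only for small $n$.

The next lemma is the device behind the theorem of Walgate et al. [12] on pairs of pure states. It is also central to [11].

**Lemma 1.** *Let $\alpha,\beta\succeq0$ have equal traces. On any set $B$ there is a tree that is* balanced *for them, meaning that $\operatorname{tr}\alpha_{xx}=\operatorname{tr}\beta_{xx}$ at every leaf.*

**Proof.** The reductions of $\alpha$ and $\beta$ to one qubit differ by a traceless Hermitian matrix. Measure along a Bloch direction orthogonal to this difference. Each outcome leaves two operators of equal trace, so we can repeat on the next qubit. ∎

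Product measurements cannot always balance two states, and this has an exponential cost. Let $W=(|100\rangle+|010\rangle+|001\rangle)/\sqrt3$.

**Theorem 1.** *For $N=3m$, the states $\psi_\pm=(W^{\otimes m}\pm|000\rangle^{\otimes m})/\sqrt2$ are orthogonal and have TT ranks at most $3$. Identifying the sign with probability $2/3$ by product measurements requires at least $\frac13e^{m/8192}$ copies. This holds even if each measurement depends on the outcomes from earlier copies.*

The proof is in Appendix A. The obstruction in [10] concerns one fixed measurement, and the one in [11] uses a superposition of exponentially many product states. Theorem 1 covers all product measurements at constant TT rank.

With feed-forward, bounded matrix rank alone excludes such examples.

**Theorem 2.** *For every operator $A$ of rank at most $s\ge2$ on $N$ qubits, there is a tree with*
$$\sum_x|A_{xx}|\ge N^{-O(s^4\log^2s)}\|A\|_1 .$$

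The proof is in Appendix B. This extends the pure-state result [12] to mixed states at a polynomial loss. By comparison, the general bound $18^{-N/2}\|A\|_F$ for local measurements [13] decays exponentially. Theorem 2 is an existence statement for one operator. Tomography needs efficiently computable trees and operators whose rank grows with $N$, and there we use the TT structure.

## 3 Tomography for Tensor Train States

### 3.1 Tensor Train States

We study the class
$$\mathbb M_r=\{\text{states }\rho:\ \operatorname{rank}\rho_{[1,k]}\le r\text{ for }k=1,\dots,N\}.$$
Its pure members are exactly the MPS of bond dimension at most $r$. A density operator of matrix rank $s$ and MPO bond dimension $\chi$ lies in $\mathbb M_{s\chi}$, because its range is spanned by $s$ columns of TT rank at most $\chi$. Some restriction beyond the MPO bond dimension is needed. The states $(\mathrm{Id}\pm Z/2)/2^N$, with $Z$ a nonidentity Pauli string, have bond dimension two, yet learning them takes exponentially many single-copy measurements [14].

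Fix $\rho\in\mathbb M_r$ and a purification $\Psi$ whose reference system sits to the right of qubit $N$. *Cut* $c$ separates qubits $c$ and $c+1$. The unfolding $\Psi^{\langle c\rangle}$ has singular values $\sigma_1(c)\ge\sigma_2(c)\ge\cdots$, with $\sigma_1(c)\ge r^{-1/2}$ and $\sigma_{r+1}(c)=0$. Every interval marginal has rank at most $r^2$, since the complement of an interval has two parts of rank at most $r$ each. For a subspace $\mathcal S$ of the qubits in an interval, define
$$\operatorname{leak}(\mathcal S)=\|\bar P_{\mathcal S}\Psi\| .$$
This quantity depends only on the corresponding marginal, and we use the same definition for arbitrary states.

**Trains and breaks.** A *train* $G$ of rank $\chi$ assigns to each qubit $k$ two matrices $G_k(0),G_k(1)$ of compatible sizes, at most $\chi\times\chi$. The boundary dimensions need not be one. For $J=[i,j]$, let $\mathcal S_J(G)$ be the span of the at most $\chi^2$ vectors
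$$(x_i,\dots,x_j)\mapsto[G_i(x_i)\cdots G_j(x_j)]_{\alpha\beta}.$$
For adjacent intervals, $\mathcal S_{J\cup J'}\subseteq\mathcal S_J\otimes\mathcal S_{J'}$. The blockwise direct sum of two trains satisfies $\mathcal S_J(G\oplus G')=\mathcal S_J(G)+\mathcal S_J(G')$.

Allowing at most $m$ *breaks* gives the larger space
$$\mathcal T^m_J(G)=\sum\mathcal S_{J_0}(G)\otimes\cdots\otimes\mathcal S_{J_p}(G),$$
where the sum runs over all partitions of $J$ into consecutive intervals with $p\le m$.

### 3.2 Error Analysis for a Known Subspace

**Theorem 3.** *For $\chi\ge2$ there is a number $1\le K\le N^{O(\log^2\chi)}$ with the following property. Let $G$ be a given train of rank $\chi$ on an interval $I\subseteq[1,N]$, and let $\tau,\delta\in(0,1/2)$. From feed-forward measurements of an arbitrary state $\rho_I$, one can compute a Hermitian operator $\widehat A$ on $\mathcal T^6_I(G)$ such that, with probability at least $1-\delta$,*
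$$\|\widehat A-\rho_I\|_1\le K\big(\operatorname{leak}(\mathcal T^6_I(G))+\tau\big).$$
*The number of copies and the running time are at most $K\tau^{-2}\log(1/\delta)$.*

The proof is in Appendix C. The train is arbitrary, and the subspace may have dimension polynomial in $N$. The subspace tomography of [15], in contrast, relies on efficient direct fidelity estimation for the underlying states.

### 3.3 The Reconstruction Procedure

We use the usual sequential truncation [1, 5]. Given a Hermitian $\widehat A$ on $I=[a,b]$ and an integer $s$, start from $S_{a-1}=\mathbb C$. For $j=a,\dots,b$, compress the marginal of $\widehat A$ on $[a,j]$ to $S_{j-1}\otimes\mathbb C^2$. Let $S_j$ be spanned by eigenvectors for the $s$ largest eigenvalues, or be the whole space if its dimension is at most $s$. The successive isometries form a train $D=\operatorname{Round}(\widehat A,s)$ of rank $s$ with $\mathcal S_I(D)=S_b$.

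Take $K$ from Theorem 3 with $\chi=3r^2$, and set
$$\Gamma=11\sqrt r\,N^3K,\qquad\lambda_1=\epsilon/\sqrt r,\qquad\eta_\ell=\lambda_\ell^2/\Gamma,\qquad\lambda_{\ell+1}=\eta_\ell^3. \tag{2}$$
Let $C_{r+1}$ be the train with matrices $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$ at every qubit. For $\ell=r,r-1,\dots,1$, perform three steps.

1. **Sweep.** Visit all intervals $I=[a,b]$ in order of increasing length.
   - Append the matrices $[\mathrm{Id}\ \ 0]$ and $[0\ \ \mathrm{Id}]$ to the train $D_{[a,b-1]}$, obtaining $D'$ with $\mathcal S_I(D')=\mathcal S_{[a,b-1]}(D_{[a,b-1]})\otimes\mathbb C^2$. If $a=b$, use just $[1\ \ 0]$ and $[0\ \ 1]$.
   - Apply Theorem 3 to $D'\oplus C_{\ell+1}$ on $I$ with $\tau=\eta_\ell^3$, obtaining $\widehat A_I$.
   - Put $D_I=\operatorname{Round}(\widehat A_I,r^2)$.

2. **Check.** Call $I$ *consistent* if $\operatorname{tr}\big(\bar P_{\mathcal S_J(D_I)}\widehat A_J\big)\le2\eta_\ell^2$ for every interval $J\subseteq I$.

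3. **Glue.** Partition $[1,N]$ from left to right, always taking the longest consistent interval that starts at the first uncovered qubit. Take a single qubit if there is none. Pad the trains $D_I$ of these pieces with zeros to size $r^2\times r^2$, and concatenate them to form $C_\ell$.

Finally, let $D=\operatorname{Round}(\widehat A_{[1,N]},r)$, using the estimate from level $1$. Output $\widehat\rho=P\widehat A_{[1,N]}P$, where $P$ projects onto $\mathcal S_{[1,N]}(D)$.

### 3.4 Error Analysis for an Unknown State

Our main result is the following.

**Theorem 4.** *Let $\rho\in\mathbb M_r$ and $\epsilon,\delta\in(0,1/2)$. The procedure uses only single-qubit measurements with feed-forward and, with probability at least $1-\delta$, returns $\widehat\rho$ satisfying*
$$\|\widehat\rho-\rho\|_F\le\|\widehat\rho-\rho\|_1\le\epsilon .$$
*The number of copies and the running time are at most*
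$$(N/\epsilon)^{2^{O(r)}}\log(1/\delta).$$
*If every nonzero $\sigma_j(c)$ is at least a known number $\lambda$, then one level suffices, and the cost is $N^{O(\log^2r)}\min(\lambda,\epsilon)^{-12}\log(1/\delta)$.*

The proof is in Appendix D. The output consists of a train of rank $r$ and a Hermitian matrix of size at most $r\times r$. If $\rho$ is pure, the leading eigenvector of $\widehat\rho$ is an MPS of bond dimension at most $r$. Its projector is a pure state nearest to $\widehat\rho$ in trace norm, so it is within $2\epsilon$ of $\rho$.

The first bound contains no counterpart of the conditioning parameters in [4]. It covers long-range entangled states, including those of Theorem 1, and states whose singular values pass through every scale along the chain. The price is an exponent that grows quickly with $r$. The second bound is quasi-polynomial in $r$ and still allows arbitrary long-range entanglement.

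## 4 Conclusion and Outlook

For states of bounded TT rank, statistical errors can be controlled without entangling measurements. Product measurements require exponentially many copies in the worst case, while feed-forward gives polynomial time for every state in $\mathbb M_r$ at fixed $r$.

The exponents are far too large for experiments, and we do not obtain time polynomial in $N$ and $r$ jointly. Whether that is possible for pure states remains open here. It would also be useful to reduce the number of feed-forward steps, and to treat high-rank MPOs in Frobenius norm.

## Appendix A: Proof of Theorem 1

The TT ranks of $W^{\otimes m}$ are at most two, and it is orthogonal to $|0\rangle^{\otimes N}$. This gives the first assertion.

Refine each POVM to rank one. Its elements then have the form $\omega(\mathrm{Id}+n\cdot\vec\sigma)$, where $n=(x,y,z)$ is a unit vector and the weights $\omega$ sum to one. Consider one triple of qubits. Let $f$ and $g$ be the outcome densities of $|000\rangle$ and $W$ with respect to the product of the weights, and put $\Delta=\mathbb E|f-g|$.

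In the state $W$ we have $\langle Z_i\rangle=\frac13$, $\langle Z_iZ_j\rangle=-\frac13$ and $\langle X_iX_j\rangle=\langle Y_iY_j\rangle=\frac23$. The other one- and two-qubit Pauli expectations vanish. The marginal densities therefore satisfy
$$g_i-f_i=-\tfrac23z_i,\qquad g_{ij}-f_{ij}=\tfrac23(n_i\cdot n_j-z_i-z_j-3z_iz_j).$$
Hence $\mathbb E|z_i|\le\frac32\Delta$ and $\mathbb E|n_i\cdot n_j|\le9\Delta$.

The four unit vectors $(0,0,1),n_1,n_2,n_3$ have a singular Gram matrix, so by Gershgorin's theorem
$$\sum_i|z_i|+\sum_{i<j}|n_i\cdot n_j|\ge1 .$$
Taking expectations gives $\Delta\ge1/32$. Thus $\mathbb E\sqrt{fg}\le(1-\Delta^2/4)^{1/2}\le e^{-1/8192}$.

As in [11], it remains to bound a cross term. With $u=W^{\otimes m}$ and $v=|0\rangle^{\otimes N}$, the two density matrices differ by $uv^*+vu^*$. The total variation distance for one copy is therefore at most the product of $\mathbb E\sqrt{fg}$ over the $m$ triples, which is at most $e^{-m/8192}$.

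Coupling the two experiments copy by copy bounds the distance after $T$ copies by $Te^{-m/8192}$. Success probability $2/3$ requires distance at least $1/3$. ∎

## Appendix B: Proof of Theorem 2

For $A\ne0$ let $\pi(A)=\|A\|^2/\|A\|_F^2\in[1/s,1]$.

**Lemma 2.** *For every set $B$ of qubits, one of the following holds.*

*(i) Some tree on $B$ has $\sum_x\|A_{xx}\|\ge\|A\|/2$.*

*(ii) Some operator $F$ on $B$, of condition number at most $\sqrt3$, has $\pi(FA)\ge\sqrt{1+(16s)^{-2}}\,\pi(A)$.*

**Proof.** Normalize $\|A\|=1$ and split off the leading singular pair, so that $A=uv^*+A_0$. Take a tree balanced for $uu^*$ and $vv^*$. Let $Q$ project onto the range of $A^*$, and put
$$E_x=|x\rangle\langle x|,\quad p_x=\|E_xu\|^2=\|E_xv\|^2,\quad a_x=\|A_0^*E_xu\|,\quad b_x=\|QE_xv\|.$$
For $p_x>0$, testing on $E_xu$ and $E_xv$ gives
$$\|A_{xx}\|\ge\max(0,\,p_x-a_xb_x/p_x)\ge p_x-\sqrt{a_xb_x}.$$
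Also $\sum_xb_x\le\sum_x\sqrt{p_x}\,\|QE_x\|_F\le\sqrt s$. If (i) fails, Cauchy–Schwarz therefore gives $\sum_xa_x\ge1/(4\sqrt s)$.

The vectors $y_x=A_0^*E_xu$ lie in a real space of dimension at most $2s$. For a standard Gaussian vector $g$ in that space,
$$\sqrt{2/\pi}\sum_xa_x=\mathbb E\sum_x|\langle g,y_x\rangle|\le\sqrt{2s}\,\max_{\varepsilon_x=\pm1}\Big\|\sum_x\varepsilon_xy_x\Big\|.$$
So some $Z=\sum_x\varepsilon_xE_x$ has $\|A_0^*Zu\|\ge1/(8s)$.

Let $F_\pm=(\mathrm{Id}\pm Z/2)^{1/2}$ and $\mu=u^*Zu/2$. Since $A_0^*Zu\perp v$,
$$\|F_\pm A\|^2\ge\|A^*F_\pm^2Av\|\ge\sqrt{(1\pm\mu)^2+(16s)^{-2}}.$$
These two bounds sum to at least $2\sqrt{1+(16s)^{-2}}$, whereas $\|F_+A\|_F^2+\|F_-A\|_F^2=2\|A\|_F^2$. One of the two signs satisfies (ii). ∎

**Proof of Theorem 2.** Split the qubits into $M=O(s^2\log s)$ nearly equal blocks. Apply Lemma 2 to the blocks in turn, multiplying by $F$ whenever (i) fails. Since $\pi\in[1/s,1]$, for a large enough $M$ we reach a block $B$ where (i) holds for $F'A$. Here $F'$ acts outside $B$ and has condition number at most $3^{M/2}$. Because $(F'A)_{xx}=F'A_{xx}$,
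$$\sum_x\|A_{xx}\|\ge\tfrac12\,3^{-M/2}\|A\|.$$
Each $A_{xx}$ has rank at most $s$, so we can repeat on the unmeasured qubits. After $O(M\log N)$ rounds fewer than $M$ qubits remain, and we use (1). The total loss is $N^{O(M^2)}$, and $\|A\|\ge\|A\|_1/s$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Overview of the Analysis

Write $\mathcal T=\mathcal T_I^6(G)$, $w=\chi^2$, $M=\lceil32\ln w\rceil$ and $d=\dim\mathcal T\le N^6w^7$.

Given an operator on $\mathcal T$, we measure a fixed fraction of the remaining qubits while losing only a factor $w^{O(1)}$ in trace norm. Logarithmically many such rounds then lose a polynomial factor. The block to be measured is found by conditioning on simulated outcomes until a potential stops decreasing, an idea familiar from correlation rounding and quantum Darwinism [16, 17]. Finally, we select measurements by increasing a determinant, as in maximum-volume methods and barycentric spanners [18, 19].

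### C.2 Main Proofs

**Lemma 3.** *Let $Y\ne0$, and take a tree balanced for $(YY^*)^{1/2}$ and $(Y^*Y)^{1/2}$. Put $\phi=\sum_{x,y}\|Y_{xy}\|_1^2/\|Y\|_1^2$. Then $\phi\le1$ and*
$$\sum_x\|Y_{xx}\|_1\ge(4\phi-3)\|Y\|_1.$$

**Proof.** Normalize $\|Y\|_1=1$. Use the SVD to write $Y=UV^*$ with $U^*U=V^*V=\Sigma$ and $\operatorname{tr}\Sigma=1$. Put $U_x=\langle x|U$ and $V_x=\langle x|V$. Balance gives $\|U_x\|_F^2=\|V_x\|_F^2=:p_x$. For $p_x>0$, the density matrices $\alpha_x=U_x^*U_x/p_x$ and $\beta_x=V_x^*V_x/p_x$ both have mean $\Sigma$ under $p$.

Let $F(\alpha,\beta)=\|\alpha^{1/2}\beta^{1/2}\|_1\in[0,1]$ be the fidelity. We use the standard facts that $F$ is concave in each argument and that $\sqrt{1-F}$ is a metric.

We have $\|Y_{xy}\|_1=\sqrt{p_xp_y}\,F(\alpha_x,\beta_y)$. Hence $\phi=\mathbb E\,F(\alpha_x,\beta_y)^2\le1$, for independent $x,y\sim p$. By concavity, $\mathbb EF(\alpha_x,\Sigma)\ge\phi$ and $\mathbb EF(\Sigma,\beta_x)\ge\phi$. The triangle inequality gives
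$$1-F(\alpha_x,\beta_x)\le2\big(1-F(\alpha_x,\Sigma)\big)+2\big(1-F(\Sigma,\beta_x)\big).$$
Averaging over $x$ proves the claim. ∎

**Lemma 4.** *Let $Y\ne0$ have rank at most $w$ and act on disjoint blocks $B_1,\dots,B_M$. Suppose that for each $t$ there is a projector $P_t$ on $B_t$, of rank at most $w$, with $Y=P_tYP_t$. Then the random tree on one block constructed below satisfies*
$$\mathbb E\sum_x\|Y_{xx}\|_1\ge\|Y\|_1/(8w^2).$$

**Proof.** Run the following classical simulation, starting from $Y^{(0)}=Y/\|Y\|_F$. At step $t$, take the tree of Lemma 3 for $Y^{(t-1)}$ on $B_t$, and call its parameter $\phi_t$. Draw a pair $(x,y)$ with probability $\|Y^{(t-1)}_{xy}\|_F^2$. Let $Y^{(t)}$ be $Y^{(t-1)}_{xy}$ scaled to unit Frobenius norm. The tree used for the actual measurement is the one at a uniformly random step $t$.

By construction,
$$\mathbb E\big[\|Y^{(t)}\|_1^2\mid\text{past}\big]=\phi_t\|Y^{(t-1)}\|_1^2,\qquad1\le\|Y^{(t)}\|_1^2\le w.$$
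Jensen's inequality and telescoping give
$$\sum_t\mathbb E(1-\phi_t)\le-\sum_t\mathbb E\ln\phi_t\le\ln w .$$
By Markov's inequality, the selected step has $\phi_t\ge7/8$ with probability at least $3/4$.

Next we compare $Y^{(t-1)}$ with $Y^{(0)}$. For fixed $t$ and $j<t$, define a positive semidefinite form on operators $Z$ of $B_t$ by
$$q_j(Z)=\|\operatorname{tr}_{B_t}(ZY^{(j)})\|_F^2 .$$
The sampling rule gives $\mathbb Eq_{t-1}=q_0$. Moreover $q_0$ has rank at most $w^2$, since it depends only on $P_tZP_t$. Regard the forms as matrices. The range of $q_{t-1}$ lies in that of $q_0$ almost surely, and $\mathbb E\operatorname{tr}(q_0^\dagger q_{t-1})\le w^2$. Thus $q_{t-1}\preceq4w^2q_0$ with probability at least $3/4$. Taking $Z=|x\rangle\langle x|$ then gives
$$\|Y^{(t-1)}_{xx}\|_F\le2w\,\|Y^{(0)}_{xx}\|_F\quad\text{for every leaf }x.$$

Both events hold with probability at least $1/2$. All the operators $Y^{(j)}$ and their blocks have rank at most $w$. On these events, Lemma 3 gives
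$$\sum_x\|Y_{xx}\|_1\ge\frac{\|Y\|_F}{2w}\sum_x\|Y^{(t-1)}_{xx}\|_F\ge\frac{\|Y\|_1}{2w^2}\sum_x\|Y^{(t-1)}_{xx}\|_1\ge\frac{\|Y\|_1}{4w^2}.\qquad∎$$

**Lemma 5.** *There is $\beta=N^{-O(\log^2w)}\le1$ such that every operator $A$ on $\mathcal T$ has a feed-forward measurement with $\mathbb E\sum_x|A_{xx}|\ge\beta\|A\|_1$. One run takes time polynomial in $N$ and $w$.*

**Proof.** We proceed in rounds. After an outcome $x$ we replace $A$ by $A_{xx}$. If this is zero, we finish arbitrarily.

Suppose $n\ge13M$ qubits remain. In their original order, split them into $13$ stretches $J_1,\dots,J_{13}$, each consisting of $M$ blocks of size at least $n/(26M)$. For a stretch or block $J$, let $\tilde J$ be the smallest original interval containing it. Let $\mathcal W_J$ be the image of $\mathcal S_{\tilde J}(G)$ under contraction with the outcomes already observed inside $\tilde J$. Then $\dim\mathcal W_J\le w$. If $B$ is a block of $J$, then $P_{\mathcal W_B}$ fixes every vector of $\mathcal W_J$.

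**Finding a stretch without breaks.** Define commuting maps $\Pi_i(X)=P_{\mathcal W_{J_i}}XP_{\mathcal W_{J_i}}$, and put
$$A^{(0)}=A,\qquad A^{(i)}=(\mathrm{id}-\Pi_i)A^{(i-1)}.$$
The current $A$ is a linear combination of contractions of operators $uv^*$, where $u$ and $v$ each have at most six breaks. For each such term, one of the $13$ disjoint intervals $\tilde J_i$ has no break inside it, and then $\Pi_i$ fixes the term. Therefore $A^{(13)}=0$.

Let $\theta=1/(32w^4)$, and take the first $i$ with $\|A^{(i)}\|_1\le\theta\|A^{(i-1)}\|_1$. Put $A'=\Pi_iA^{(i-1)}$. Then
$$\|A^{(i-1)}\|_1\ge\theta^{12}\|A\|_1,\qquad A^{(i-1)}=A'+A^{(i)},\qquad\|A'\|_1\ge\tfrac34\|A^{(i-1)}\|_1 .$$

**Loss in one round.** In an orthonormal basis of $\mathcal W_{J_i}$, write $A'=\sum_{j,k}e_je_k^*\otimes Z_{jk}$. Some block has $\|Z_{jk}\|_1\ge\|A'\|_1/w^2$. Its polar decomposition gives a contraction $X$ with $\operatorname{tr}(XZ_{jk})=\|Z_{jk}\|_1$.

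Let $Y$ be the partial trace of $(\mathrm{Id}\otimes X)A'$ over the qubits outside $J_i$. Then $Y$ is on $\mathcal W_{J_i}$ and $\|Y\|_1\ge\|A'\|_1/w^2$. Also $\|Y_{xx}\|_1\le\|A'_{xx}\|_1$ for every tree inside $J_i$. Measuring the block of $J_i$ supplied by Lemma 4 therefore gives
$$\mathbb E\sum_x\|A'_{xx}\|_1\ge4\theta\|A'\|_1\ge3\theta\|A^{(i-1)}\|_1 .$$
Subtracting the contribution of $A^{(i)}$ leaves $\mathbb E\sum_x\|A^{(i-1)}_{xx}\|_1\ge2\theta\|A^{(i-1)}\|_1$.

Each map $\mathrm{id}-\Pi_j$ with $j<i$ acts outside $J_i$ and increases the trace norm by a factor of at most two. Consequently
$$\mathbb E\sum_x\|A_{xx}\|_1\ge(\theta/2)^{13}\|A\|_1. \tag{3}$$

**Loss over all rounds.** Each round measures at least a fraction $1/(26M)$ of the remaining qubits, so there are at most $26M\ln N$ rounds. Once fewer than $13M$ qubits remain, we use (1). Iterating (3) gives
$$\beta=(\theta/2)^{338M\ln N}\,12^{-13M}=N^{-O(\log^2w)}.$$

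**Running time.** Store $A$ as a sum of polynomially many outer products of TT vectors of polynomial rank. Contraction with outcomes does not enlarge this representation. The at most $13$ projections enlarge it by a factor $w^{O(1)}$, and their results are discarded after the round.

Gram matrices of TT vectors give the required bases, SVDs, polar factors and trace norms in polynomial time. No tree is stored. By Lemma 1, the next basis along a path is determined by two one-qubit reductions, which TT contraction computes. In Lemma 4 we sample $x$ and then $y$ one qubit at a time, and each conditional probability is a ratio of squared Frobenius norms. ∎

**Proof of Theorem 3.** Identify the Hermitian operators on $\mathcal T$ with $\mathbb R^{d^2}$, using a Frobenius-orthonormal basis of operators of rank at most two.

For a unit vector $a$ with corresponding operator $A$, run Lemma 5 and report the sign of the final scalar $A_{xx}$. The mean of this report on a state $\rho_I$ is $\operatorname{tr}(O\rho_I)$, where
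$$O=\mathbb E\sum_x\operatorname{sgn}(A_{xx})\,|x\rangle\langle x|,\qquad\|O\|\le1 .$$
The coordinate vector $o$ of $P_{\mathcal T}OP_{\mathcal T}$ satisfies $\|o\|\le\sqrt d$ and $\langle o,a\rangle\ge\beta$.

We estimate $o$ classically by simulating the measurement on the eigenvectors of the basis operators, which are TT vectors of polynomial rank. By Hoeffding's inequality, we obtain $\hat o$ with $\|\hat o-o\|\le\tau\beta/2$, except with probability $\delta'$, in time $\operatorname{poly}(N,w,1/\beta)\,\tau^{-2}\log(1/\delta')$.

**Selecting the measurements.** Start from $H=\mu\,\mathrm{Id}$ with $\mu=\beta^2/8$. While $H$ has a unit eigenvector $a$ with eigenvalue below $2\mu$, compute the corresponding $\hat o$ and add $\hat o\hat o^{\mathsf T}$ to $H$. Since
$$\hat o^{\mathsf T}H^{-1}\hat o\ge(\beta/2)^2/(2\mu)=1,$$
each addition at least doubles $\det H$. After $T$ additions, $2^T\le(1+4dT/\mu)^{d^2}$, so $T=O(d^2\log(2d/\beta))$. We abort if this bound is exceeded, which happens only if a simulation failed. At termination, the matrix $B$ with rows $\hat o_1,\dots,\hat o_T$ satisfies $B^{\mathsf T}B\succeq\mu\,\mathrm{Id}$.

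**Error of the estimate.** Use copies of the state to obtain estimates $y_t$ of $\operatorname{tr}(O_t\rho_I)$ within $\tau$. Let $\widehat A$ have coordinates $B^\dagger y$.

Put $\zeta=\operatorname{leak}(\mathcal T)$ and $A_0=P_{\mathcal T}\rho_IP_{\mathcal T}$, with coordinates $a_0$. Then $\|\rho_I-A_0\|_1\le2\zeta$ and $\|a_0\|\le1$. Hence $|y_t-\langle\hat o_t,a_0\rangle|\le2(\zeta+\tau)$, and
$$\|\widehat A-\rho_I\|_1\le2\zeta+2\sqrt{dT/\mu}\,(\zeta+\tau).$$
A union bound over the simulations and experiments completes the proof, with $K=\operatorname{poly}(N,w,1/\beta)$. ∎

## Appendix D: Proof of Theorem 4

### D.1 Overview of the Analysis

Rounding turns an estimation error $\xi$ into a leak of at most $\sqrt{N\xi}$. In the other direction, allowing six breaks turns a leak $\eta$ into a leak of order $\eta^3$, provided the stretches between cuts with a singular value gap are already known more accurately. For small $\eta$, this gain outweighs both the square root and the factor $K$.

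The procedure does not know which cuts have a gap. The consistency check lets it combine the estimates without this knowledge.

### D.2 Main Proofs

**Lemma 6.** *Let $I=[a,b]$. Suppose $\|\widehat A-\rho_I\|_1\le\xi$ and $\operatorname{rank}\rho_{[a,j]}\le s$ for all $j\in I$. Then $D=\operatorname{Round}(\widehat A,s)$ satisfies $\operatorname{leak}(\mathcal S_I(D))^2\le N\xi$.*

**Proof.** At step $j$, let $\tilde\rho$ and $\tilde A$ be the compressions of the true and estimated marginals to $S_{j-1}\otimes\mathbb C^2$. Then $\|\tilde\rho-\tilde A\|_1\le\xi$. If this space has dimension at most $s$, nothing is lost.

Otherwise let $P$ project onto $S_j$, and let $P'$ be a rank-$s$ projector in this space whose range contains that of $\tilde\rho$. The choice of $S_j$ gives $\operatorname{tr}(P\tilde A)\ge\operatorname{tr}(P'\tilde A)$. The squared leak therefore increases by
$$\operatorname{tr}\big((P'-P)\tilde\rho\big)\le\operatorname{tr}\big((P'-P)(\tilde\rho-\tilde A)\big)\le\xi .$$
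Summing over $j$ proves the lemma. ∎

**Lemma 7.** *Let $0<\lambda'<\lambda$ and $2N\eta\le\lambda$. Let $G$ be a train on $I$, and let some cuts inside $I$ be marked. Assume that:*

*(a) no marked cut has a singular value in $[\lambda',\lambda)$;*

*(b) $\operatorname{leak}(\mathcal S_I(G))\le\eta$;*

*(c) $\operatorname{leak}(\mathcal T^1_J(G))\le\lambda'$ for every interval $J\subseteq I$ with no marked cut inside it.*

*Then*
$$\operatorname{leak}(\mathcal T^6_I(G))\le4N^2\eta^3/\lambda^2+6N\sqrt r\,\lambda'.$$

**Proof.** Let $T$ be the unfolding of $\Psi$ at a marked cut. Let $T_\lambda^\dagger$ be its pseudoinverse after discarding the singular values below $\lambda$. By (a), $\|T-TT_\lambda^\dagger T\|_F\le\sqrt r\lambda'$. If $X$ and $Y$ are projectors acting to the left and right of the cut, then $XY\Psi$ has unfolding $XTY^{\mathsf T}$. Hence
$$\|XY\Psi\|\le\frac{\|X\Psi\|\,\|Y\Psi\|}{\lambda}+\sqrt r\,\lambda'. \tag{4}$$

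Put $\zeta_m=\max_{J\subseteq I}\operatorname{leak}(\mathcal T^m_J(G))$. Since $P_{\mathcal S_J}$ fixes $\mathcal S_I$, assumption (b) gives $\zeta_0\le\eta$.

Fix $J\subseteq I$ and split it at its marked cuts into $J_1,\dots,J_p$. Define the following projectors, with $L_0=R_p=\mathrm{Id}$:

- $L_i$ onto $\mathcal S_{J_1\cup\dots\cup J_i}$;
- $Q_i$ onto $\mathcal T^1_{J_i}$;
- $R_i$ onto $\mathcal T^m_{J_{i+1}\cup\dots\cup J_p}$.

Following the form of the TT tangent-space projector [20], set
$$X=\sum_{i=1}^pL_{i-1}Q_iR_i-\sum_{i=1}^{p-1}L_iR_i .$$
As an operator on $J$, its range lies in $\mathcal T_J^{m+3}$. Writing each projector as the identity minus its complement gives
$$X-\mathrm{Id}=\sum_{i=2}^{p-1}\bar L_{i-1}\bar R_i-\sum_{i=1}^{p-1}\bar L_i\bar R_i-\sum_{i=1}^pL_{i-1}\bar Q_iR_i .$$
In each term of the first two sums, a marked cut separates the two factors, so (4) applies. Each term of the last sum, applied to $\Psi$, has norm at most $\lambda'$ by (c). Since $\operatorname{leak}(\mathcal T_J^{m+3})\le\|(X-\mathrm{Id})\Psi\|$, we obtain
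$$\zeta_{m+3}\le(2N\eta/\lambda)\,\zeta_m+3N\sqrt r\,\lambda'.$$
Applying this with $m=0$ and then $m=3$ proves the claim. ∎

**Proof of Theorem 4.** The procedure calls Theorem 3 at most $rN^2$ times, always with fresh copies and a train of rank at most $3r^2$. Give each call failure probability $\delta/(rN^2)$, and assume that all calls succeed.

Call an interval *$\ell$-good* if $\sigma_\ell(c)\ge\lambda_\ell$ at every cut inside it. Subintervals of an $\ell$-good interval are $\ell$-good. We prove by downward induction on $\ell$ that
$$\operatorname{leak}(\mathcal T^1_J(C_\ell))\le\lambda_\ell\quad\text{for every $\ell$-good interval }J. \tag{5}$$
Only single qubits are $(r+1)$-good, and for them $\mathcal S_J(C_{r+1})=\mathbb C^2$. So (5) holds for $\ell=r+1$. Now assume it for $\ell+1$, and write $\lambda=\lambda_\ell$, $\eta=\eta_\ell$ and $\lambda'=\lambda_{\ell+1}=\eta^3$.

**Accuracy of the sweep.** We claim that every $\ell$-good interval $I$ satisfies
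$$\|\widehat A_I-\rho_I\|_1\le\eta^2/N,\qquad\operatorname{leak}(\mathcal S_I(D_I))\le\eta. \tag{6}$$
We use induction on the length of $I$. Let $G=D'\oplus C_{\ell+1}$, and mark the cuts inside $I$ at which $\sigma_{\ell+1}(c)<\lambda'$. The hypotheses of Lemma 7 hold for the following reasons.

- Condition (a) holds because $\sigma_\ell(c)\ge\lambda$ at every cut inside $I$.
- Condition (b) follows from (6) for $I$ with its last qubit removed. It is immediate if $I$ is a single qubit.
- Condition (c) follows from (5) at level $\ell+1$, because a subinterval without marked cuts is $(\ell+1)$-good.

Thus $\operatorname{leak}(\mathcal T^6_I(G))\le10\sqrt rN^2\eta^3/\lambda^2$. Theorem 3 and (2) give
$$\|\widehat A_I-\rho_I\|_1\le11\sqrt rN^2K\,\eta^3/\lambda^2=\eta^2/N .$$
Lemma 6 with $s=r^2$ gives the second part of (6).

**Accuracy after gluing.** Let $I$ be $\ell$-good and $J\subseteq I$. By (6) for both intervals, the trace in the consistency check is at most $\eta^2+\eta^2/N$. Hence every $\ell$-good interval is consistent.

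Now let $I$ be any consistent interval, good or not, and let $J\subseteq I$ be $\ell$-good. The estimate $\widehat A_J$ is accurate by (6), so
$$\operatorname{leak}(\mathcal S_J(D_I))^2\le3\eta^2. \tag{7}$$

Single qubits are $\ell$-good, so every piece of the greedy partition is consistent. An $\ell$-good interval $J$ meets at most two pieces. Indeed, if a piece starts at a qubit of $J$, then the rest of $J$ is consistent, and the piece extends at least to the end of $J$.

Applying (7) to the one or two parts of $J$ gives $\operatorname{leak}(\mathcal T^1_J(C_\ell))\le2\sqrt3\,\eta\le\lambda$. This proves (5) at level $\ell$.

**Accuracy of the output and total cost.** The interval $[1,N]$ is $1$-good, because $\sigma_1(c)\ge r^{-1/2}\ge\lambda_1$. By (6) and Lemma 6 with $s=r$, the final projector $P$ has leak at most $\eta_1$. Therefore
$$\|\widehat\rho-\rho\|_1\le\|\widehat A_{[1,N]}-\rho\|_1+\|P\rho P-\rho\|_1\le3\eta_1\le\epsilon .$$

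From (2), $\Gamma/\lambda_{\ell+1}\le(\Gamma/\lambda_\ell)^6$. Every tolerance used is thus at least $(\lambda_1/\Gamma)^{6^r}$. Rounding and checking take time polynomial in $N$ and $r$ by TT contraction. Theorem 3 now gives total cost $(N/\epsilon)^{2^{O(r)}}\log(1/\delta)$.

**The case of a known singular value bound.** Replace the given $\lambda$ by $\min(\lambda,\epsilon)$, and put $\eta=\lambda^2/\Gamma$ and $\lambda'=\tau=\eta^3$. Run one sweep with the auxiliary train $C_{r+1}$, followed by the final rounding. In Lemma 7, mark every cut. Condition (a) holds by assumption, and (c) concerns only single qubits. The proof of (6) then applies to every interval, and the output has error at most $3\eta\le\epsilon$. The cost is $N^{O(\log^2r)}\lambda^{-12}\log(1/\delta)$, as claimed. ∎
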